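# Asking More Experts: Optimal Rates From Calibrated Tuples To Higher-Order Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson et al. (2024) proved that a model calibrated on pairs of independent responses knows the mean and covariance of the true conditional distribution. Ahdritz et al. (2025) showed that calibration on $k$ responses approximately recovers its whole law, at rate $1/\sqrt k$. We determine the optimal form of this equivalence. With $d$ possible responses and Wasserstein calibration error $\varepsilon$ on $k$-tuples, the best achievable error for the whole law is, up to universal constants,

$$\min\Bigg\{1,\ \varepsilon+\frac dk+\frac{d}{\sqrt{k\big(d+\log_+(\sqrt{d/k}/\varepsilon)\big)}}\Bigg\}.$$

Under exact calibration, the rank of the model's own pair covariance replaces $d$, even for infinitely many possible responses. We also find the minimax rate of post-hoc higher-order calibration for every $d\ge3$, every $k$ and every sample size.

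## 1 Introduction

A model may hesitate between answers because human experts disagree about the input. It may also hesitate because it confuses inputs that the experts would treat differently. One response per input cannot separate these explanations. Johnson et al. (2024) showed that two can: a calibrated predictor of pairs reports how the true response distribution covaries over the inputs that the model confuses.

A covariance leaves much undetermined. To decide whether to consult an expert, for instance, we may need the average loss of the best action under the true distribution, and two moments do not fix this. Ahdritz et al. (2025) therefore ask for the whole law of the true distribution, a goal they call *higher-order calibration*. They approximate that law by the predicted histogram of $k$ responses. But a histogram contains sampling noise, so this reports epistemic uncertainty even when the model has none.

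In this work we determine how much of that noise can be removed. Our contributions are:

- We give matching upper and lower bounds on the higher-order calibration error obtainable from an approximately calibrated predictor of $k$ responses (Theorem 3.2). The constants do not depend on $d$, $k$ or $\varepsilon$. Under exact calibration, error $\delta$ takes $\Theta(d/\delta)$ responses, where histograms take $\Theta(d/\delta^2)$.
- We show that, on any countable response space, an exactly calibrated predictor whose pair covariance has rank $r$ determines the law to within $O(r/k)$. This is optimal (Theorem 4.1).
- We find the minimax rate for learning the law from a multiclass calibration set, again with universal constants (Theorem 4.2).

## 2 Higher-Order Calibrated Models Report The Law Of The True Conditional

Let $\mathcal Y$ be a countable set of responses and $\Delta$ the set of distributions on it, with metric $\rho(p,q)=\frac12\|p-q\|_1$. A *mixture* is a probability measure on $\Delta$. We write $W$ for the 1-Wasserstein distance under $\rho$, and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

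### 2.1 Calibrated Tuples Give Moments

A random input $X$ has a true response distribution $p_X\in\Delta$. A grouping function $\Phi$ records which inputs the model distinguishes, and all predictions depend on $x$ only through $\Phi(x)$. Let $\pi_x$ be the law of $p_X$ given $\Phi(X)=\Phi(x)$.

Let $H_k\subset\Delta$ be the set of normalized histograms of $k$ responses. For a mixture $\pi$, draw $p\sim\pi$ and then $Y_1,\dots,Y_k$ independently from $p$. We write $Q\in H_k$ for their histogram and $S_k\pi$ for its law.

**Definition 2.1.** A *$k$-response predictor* assigns to each $x$ a law $\hat s_x$ on $H_k$. Its *calibration errors* are

$$\varepsilon_{\mathrm{TV}}(\hat s)=\mathbb E\,\mathrm{TV}(\hat s_X,S_k\pi_X),\qquad \varepsilon_W(\hat s)=\mathbb E\,W(\hat s_X,S_k\pi_X).$$

It is *exactly calibrated* if they vanish.

The first error is the ordinary expected calibration error of a symmetric model of $(Y_1,\dots,Y_k)$. The second is the error of Ahdritz et al., averaged over groups and halved by our choice of $\rho$.

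Knowing $S_k\pi$ is the same as knowing the moments of $\pi$ up to order $k$. For $k\ge2$, define the *pair covariance* from the model's predicted probabilities $\hat P_x$:

$$\hat\Sigma(x)_{y,y'}=\hat P_x(Y_1=y,Y_2=y')-\hat P_x(Y_1=y)\hat P_x(Y_2=y').$$

The main theorem of Johnson et al. says that exact calibration on pairs is equivalent to the predicted marginal and $\hat\Sigma(x)$ being the mean and covariance of $\pi_x$.

### 2.2 Histograms Add Noise Of Their Own

**Definition 2.2** (after Ahdritz et al.). The *higher-order calibration error* of a mixture-valued predictor $\hat\pi$ is $\mathrm{HCE}(\hat\pi)=\mathbb E\,W(\hat\pi_X,\pi_X)$.

Except in Theorem 4.1, we assume $2\le d=|\mathcal Y|<\infty$ and put

$$\sigma=\sqrt{d/k}.$$

Ahdritz et al. take $\hat\pi=\hat s$. Their argument, combined with Cauchy–Schwarz, gives

$$\mathrm{HCE}(\hat s)\le\varepsilon_W(\hat s)+\sigma/2. \tag{1}$$

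This choice cannot do better. If $p_X$ is always uniform and $k\ge d$, the exactly calibrated $\hat s$ has error of order $\sigma$.

## 3 Optimal Higher-Order Calibration From $k$ Responses

Instead of reading $\hat s_x$ as a mixture, we can look for a mixture that would have generated it.

**Definition 3.1.** A *decoder* is a measurable map from laws on $H_k$ to mixtures. For $*\in\{W,\mathrm{TV}\}$, the *nearest-mixture decoder* $D_*$ maps $s$ to a mixture $\pi$ that minimizes the $*$-distance between $S_k\pi$ and $s$.

Minimizers exist and can be chosen measurably, since the objective is continuous and the space of mixtures is compact. The decoder needs no knowledge of the calibration error.

All our rates involve one function. With $\log_+t=\max\{0,\log t\}$, let

$$\Psi(t)=\frac dk+\frac{d}{\sqrt{k(d+\log_+t)}},\qquad \Psi(\infty)=\frac dk.$$

**Theorem 3.2.** *Let $d\ge2$, $k\ge1$ and $\varepsilon\in[0,1]$, and define*

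$$R_W=\min\{1,\ \varepsilon+\Psi(\sigma/\varepsilon)\},\qquad R_{\mathrm{TV}}=\min\{1,\ \varepsilon+\Psi(1/\varepsilon)\}.$$

*For each $*\in\{W,\mathrm{TV}\}$:*

*(a) For every process and grouping function, $\varepsilon_*(\hat s)\le\varepsilon$ implies $\mathrm{HCE}(D_*\circ\hat s)\le CR_*$.*

*(b) For every decoder $D$, there are a process, a grouping function and a predictor with $\varepsilon_*(\hat s)\le\varepsilon$ and $\mathrm{HCE}(D\circ\hat s)\ge cR_*$.*

*Conversely, every mixture-valued predictor satisfies $\varepsilon_W(S_k\hat\pi)\le\mathrm{HCE}(\hat\pi)$.*

(All proofs are in Appendix A.)

For $k\ge d$, the Wasserstein rate has four regimes.

| Calibration error on tuples | Order of the optimal higher-order error |
|---|---|
| $\varepsilon\ge\sigma$ | $\varepsilon$ |
| $\sigma e^{-d}\le\varepsilon\le\sigma$ | $\sqrt{d/k}$ |
| $\sigma e^{-k}\le\varepsilon\le\sigma e^{-d}$ | $d/\sqrt{k\log(\sigma/\varepsilon)}$ |
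| $\varepsilon\le\sigma e^{-k}$ | $d/k$ |

So no decoder improves the order of (1) until $\varepsilon$ falls below $\sigma e^{-d}$. After that, the error decreases all the way from $\sigma$ to $\sigma^2$. When $\varepsilon=0$ and $k\ge2$, the decoded mixture also has exactly the right mean and covariance, so the guarantee of Johnson et al. is retained.

The upper bound comes from the following inequalities.

**Proposition 3.3.** *Let $n$ be an integer with $1\le n\le k/2$, and let $\Lambda=5^de^{2n^2/k}$. For all mixtures $\pi,\pi'$,*

$$W(\pi,\pi')\le 80d/n+\Lambda\,W(S_k\pi,S_k\pi'),$$

$$W(\pi,\pi')\le 80d/n+(1+\sigma\Lambda)\,\mathrm{TV}(S_k\pi,S_k\pi').$$

To prove them, we approximate a Lipschitz test function by a polynomial of degree $n$ without increasing its Lipschitz constant. We then show that passing to the unbiased estimator of that polynomial costs at most a factor $\Lambda$. The sharp rates depend on $\Lambda$ having no polynomial prefactor in $k$.

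## 4 Large Response Spaces And Finite Data

### 4.1 The Rank Of The Pair Covariance Replaces The Alphabet Size

For a language model, $d/k$ is a vacuous bound. However, a model may be uncertain in only a few directions, and its pair covariance reveals when this is so.

**Theorem 4.1.** *Let $\mathcal Y$ be countable, $k\ge2$, and $\hat s$ exactly calibrated. For almost every $x$, every mixture $\hat\pi$ with $S_k\hat\pi=\hat s_x$ satisfies*

$$W(\hat\pi,\pi_x)\le C\,\frac{\operatorname{rank}\hat\Sigma(x)}{k}.$$

*Conversely, if $1\le r<|\mathcal Y|$, there are mixtures $\pi,\pi'$ with covariance of rank at most $r$ such that $S_k\pi=S_k\pi'$ and $W(\pi,\pi')\ge c\min\{1,r/k\}$.*

The bound depends only on the model's output. As in Johnson et al., nothing is assumed about the true process.

### 4.2 Post-Hoc Calibration Has A Sharp Sample Complexity

Within one group, post-hoc calibration means estimating a mixture $\pi$ from $N$ independent draws of $S_k\pi$. Let

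$$\mathcal R(N,k,d)=\inf_{\hat\pi}\sup_\pi\mathbb E\,W(\hat\pi,\pi).$$

Let $\eta_d(N)=\sup_\mu\mathbb E\,W(\mu_N,\mu)$, where $\mu_N$ is the empirical measure of $N$ draws from a mixture $\mu$. This is the sampling error that would remain if each $p_X$ were observed directly.

**Theorem 4.2.** *For all $d\ge3$ and $k,N\ge1$,*

$$\mathcal R(N,k,d)\asymp\min\big\{1,\ \eta_d(N)+\Psi(N\sigma^{d-1})\big\}.$$

*Here $\eta_3(N)\asymp\sqrt{\log(N+1)/N}$, and $\eta_d(N)\asymp N^{-1/(d-1)}$ for $d\ge4$.*

This settles the trade between collecting more inputs and asking more experts about each.

**Corollary 4.3.** *Let $d\ge3$ and $0<\delta\le c$. If $k\le cd/\delta$, no sample size achieves risk $\delta$. If $k\ge Cd/\delta$, the smallest sufficient sample size satisfies*

$$\log N\asymp d\log\frac1\delta+\frac{d^2}{k\delta^2}.$$

## 5 Related Work

**Calibration with repeated responses.** The closest works are Johnson et al. (2024) and Ahdritz et al. (2025), whose framework we use. The latter prove moment recovery, the $1/\sqrt k$ rate, and a post-hoc guarantee with sample complexity scaling as $d^k$. Peale et al. (2026) apply higher-order calibration to routing. Ciosek et al. (2026) find the minimax rate for a different task, estimating a perturbed second-order calibration error.

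**Mixtures of coins.** For $d=2$, the rate $1/k$ under matching moments is known (Rabani et al., 2014; Li et al., 2015; Tian et al., 2017). Vinayak et al. (2019) obtain the rate $1/\sqrt{k\log N}$ over a range of $k$, which Musco et al. (2024) extend. We take two ideas from these works: bounding the Bernstein coefficients of an approximating polynomial, and matching moments in a small window for lower bounds. Vinayak et al. bound the coefficients of a Chebyshev polynomial by $(k+1)e^{n^2/k}$, using a generating function on the unit circle. Lemma A.2 removes the factor $k+1$, covers every dimension, and also controls Lipschitz constants.

**Mixtures on larger alphabets.** Li et al. (2015) learn mixtures supported on an $r$-dimensional subspace from tuples of length about $r^{11}/\delta^{10}$, using pairs to find the subspace. Theorem 4.1 uses pairs in the same way and shows that length $\Theta(r/\delta)$ is what identification requires. Unlike their result, it is not a finite-sample algorithm. Its proof uses the $\ell_1$ sparsifiers of Reis and Rothvoss (2026). The earlier theorem of Talagrand (1990) would cost a further logarithm of $r$.

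**Polynomial approximation.** Newman and Shapiro (1964) proved a Jackson theorem on spheres with error $O(d/n)$, and Ge et al. (2026) use it to compare measures with equal moments. Transferring it to the simplex by squaring coordinates is standard, and suffices for Theorem 3.2(a) when $\varepsilon=0$. For $\varepsilon>0$ we also need to preserve the $\ell_1$ Lipschitz constant, which we do with a convex kernel. The complex growth estimate in Lemma A.2 is a known Bernstein–Walsh inequality for the simplex (Baran, 1988), and we include a proof.

## 6 Discussion

We have determined, up to universal constants, what approximate calibration on $k$ responses guarantees about the law of the true conditional. The results are information-theoretic, and we do not claim that the decoders are efficient for large $d$. Theorem 4.1 requires exact calibration and uses the exact rank. We leave open whether its rate extends to covariances with rapidly decaying spectra.

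## A Proofs of Theoretical Results

Write $m=d-1$. Lipschitz constants refer to $\rho$. Let $\partial_{ij}$ be the derivative in direction $e_i-e_j$. For a polynomial $P$ on $\Delta$, we have $\operatorname{Lip}(P)=\max_{i,j}\|\partial_{ij}P\|_\infty$.

We use Kantorovich duality, $W(\mu,\mu')=\sup_{\operatorname{Lip}(f)\le1}\int f\,d(\mu-\mu')$, and the bound $W\le\mathrm{TV}$. By Cauchy–Schwarz, the histogram of $k$ draws from $p$ satisfies

$$\mathbb E_p\,\rho(Q,p)^2\le\frac d4\sum_j\operatorname{Var}_p(Q_j)\le\frac{\sigma^2}4. \tag{2}$$

In particular, $W(S_k\pi,\pi)\le\sigma/2$.

### A.1 Approximation That Preserves the Lipschitz Constant

**Lemma A.1.** *For every 1-Lipschitz $f$ on $\Delta$ and integer $n\ge1$, there is a polynomial $P$ of degree at most $n$ with $\operatorname{Lip}(P)\le1$ and $\|P-f\|_\infty\le40d/n$.*

*Proof.* If $n<d+4$, a constant will do. Otherwise put $b=d+4$ and $\ell=\lfloor2n/b\rfloor$, so that $\ell\ge2$ and $\ell\ge n/(3d)$.

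*Step 1: a convex kernel.* The function

$$F(\varphi)=\left(\frac{\sin(\ell\varphi/2)}{\ell\sin(\varphi/2)}\right)^2$$

is a polynomial of degree $\ell-1$ in $\cos\varphi$. On $[-1,1]$ define

$$K(t)=\kappa\int_0^\pi(t-\cos\varphi)_+\,F(\varphi)^b\sin\varphi\,d\varphi .$$

For $\kappa>0$, this is a nonnegative convex polynomial of degree $b(\ell-1)+2\le2n$. Let $\nu$ be the uniform law on the unit sphere of $\mathbb R^d$. Choose $\kappa$ so that $K(\langle x,y\rangle)\,d\nu(y)$ is a probability measure for each unit vector $x$.

We bound the mean angle $\theta$ between $x$ and $y$ under this measure. Under $\nu$, the angle has density proportional to $\sin^{d-2}\theta$. The factor $(\cos\theta-\cos\varphi)_+$ vanishes unless $\theta\le\varphi$. By Fubini, the mean angle is therefore at most

$$\frac{\int_0^\pi\varphi F^bw\,d\varphi}{\int_0^\pi F^bw\,d\varphi},\qquad w(\varphi)=\sin\varphi\int_0^\varphi(\cos\theta-\cos\varphi)\sin^{d-2}\theta\,d\theta.$$

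Substituting $\theta=u\varphi$ gives

$$w(\varphi)=2\varphi\sin\varphi\int_0^1\sin\tfrac{(1+u)\varphi}2\,\sin\tfrac{(1-u)\varphi}2\,\sin^{d-2}(u\varphi)\,du.$$

For $v\in[0,1]$, the ratio $\sin(v\varphi)/\varphi$ is nonnegative and nonincreasing on $(0,\pi]$. Hence $w(\varphi)/\varphi^{d+2}$ is nonincreasing. Let $\gamma>0$ be its value at $\varphi_0=\pi/\ell$.

We have $F\ge4/\pi^2$ on $[0,\varphi_0]$ and $F\le(\varphi_0/\varphi)^2$ on $(0,\pi]$. Thus

$$\int_0^\pi F^bw\ge\Big(\frac4{\pi^2}\Big)^b\frac{\gamma\varphi_0^{d+3}}{d+3},\qquad \int_{\varphi>3\varphi_0}\varphi F^bw\le\frac{3^{-b}\gamma\varphi_0^{d+4}}{d+4}.$$

Since $\pi^2<12$, the mean angle is at most $4\varphi_0\le40d/n$.

*Step 2: approximation.* Write $x^2$ for the coordinatewise square. The function

$$x\mapsto\int f(y^2)K(\langle x,y\rangle)\,d\nu(y)$$

is a polynomial of degree at most $2n$ that is even in every coordinate. It therefore equals $P(x^2)$ with $\deg P\le n$. For unit vectors, $\rho(x^2,y^2)\le\frac12\|x-y\|_2\|x+y\|_2\le\theta$. Step 1 now gives $\|P-f\|_\infty\le40d/n$.

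*Step 3: the Lipschitz constant.* Fix $i\ne j$ and a unit vector $x$ with positive coordinates. Let $R_t$ be rotation in the $(i,j)$ plane, oriented so that $(R_tx)^2$ has derivative $2x_ix_j(e_i-e_j)$ at $t=0$. By rotation invariance,

$$P((R_tx)^2)=\int f((R_ty)^2)K(\langle x,y\rangle)\,d\nu(y).$$

The law of $y^2$ has a density on $\Delta$. Rademacher's theorem and dominated convergence therefore let us differentiate:

$$x_ix_j\,\partial_{ij}P(x^2)=\int\partial_{ij}f(y^2)\,y_iy_jK(\langle x,y\rangle)\,d\nu(y).$$

Average the integrand over the signs of $y_i$ and $y_j$. Put $A=x_i|y_i|$, $B=x_j|y_j|$ and $z=\sum_{l\ne i,j}x_ly_l$. The factor $\partial_{ij}f(y^2)$ is unchanged, and the remaining factor becomes

$$\tfrac14|y_iy_j|\big[K(z+A+B)+K(z-A-B)-K(z+A-B)-K(z-A+B)\big].$$

This is nonnegative because $K$ is convex. Since $|\partial_{ij}f|\le1$, we obtain

$$x_ix_j\,|\partial_{ij}P(x^2)|\le\int y_iy_jK(\langle x,y\rangle)\,d\nu(y).$$

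The matrix $\int yy^{\top}K(\langle x,y\rangle)\,d\nu(y)$ is positive semidefinite, has trace one, and is invariant under orthogonal maps that fix $x$. So it equals $c_1xx^\top+c_2I$ with $c_2\ge0$ and $c_1\le1$. Its $(i,j)$ entry is at most $x_ix_j$. Thus $|\partial_{ij}P|\le1$ in the interior of $\Delta$, and everywhere by continuity. ∎

### A.2 Stability of Unbiased Estimators

The multinomial probabilities form a basis of the polynomials of degree at most $k$ on $\Delta$. So each such polynomial $P$ has a unique *unbiased estimator* $g:H_k\to\mathbb R$, satisfying $\mathbb E_p\,g(Q)=P(p)$ for all $p$.

**Lemma A.2.** *Suppose $\deg P\le n\le k/2$, and let $\Lambda=5^de^{2n^2/k}$. Then $g$ is the restriction of a polynomial of degree at most $n$, and*

$$\|g\|_\infty\le\Lambda\|P\|_\infty,\qquad\operatorname{Lip}(g)\le\Lambda\operatorname{Lip}(P).$$

*Proof.* In falling-factorial notation, the estimator of a monomial $p^\beta$ is $\prod_j(kQ_j)_{\beta_j}/(k)_{|\beta|}$. This proves the first claim.

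For the supremum bound, assume $\|P\|_\infty\le1$. Let $G$ be the homogeneous polynomial of degree $n$ that equals $P$ on $\Delta$.

*Step 1: complex growth.* Suppose $z\in\mathbb C^d$ has $\|z\|_1=1$. Put $\phi=\sum_jz_j$ and $\lambda=\sqrt{1-|\phi|^2}$. We claim that

$$|G(z)|\le(1+\lambda)^n. \tag{3}$$

Multiplying $z$ by a phase, we may assume $\phi\ge0$. Write $z=w^2$. Because $\sum_jw_j^2=\phi$ is real and nonnegative, $w=Au+iBv$ for real orthonormal vectors $u,v$ and numbers $A\ge B\ge0$. Here $A^2+B^2=1$ and $A^2-B^2=\phi$, so $2AB=\lambda$.

Consider the polynomial

$$(\xi,\zeta)\mapsto G\Big(\big(\tfrac{\xi+\zeta}2u+\tfrac{\xi-\zeta}{2i}v\big)^2\Big),$$

which is homogeneous of degree $2n$. At $(e^{it},e^{-it})$ it is a value of $P$ on $\Delta$. By homogeneity, it is bounded by one whenever $|\xi|=|\zeta|=1$. By the maximum principle, it is bounded by $\max\{|\xi|,|\zeta|\}^{2n}$ everywhere. Taking $(\xi,\zeta)=(A-B,A+B)$ proves (3).

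*Step 2: extracting a coefficient.* Homogenizing $\mathbb E_p\,g(Q)=P(p)$ gives

$$\Big(\sum_jz_j\Big)^{k-n}G(z)=\sum_{|\alpha|=k}g(\alpha/k)\frac{k!}{\alpha!}z^\alpha.$$

Fix $\alpha$ and let $q=\alpha/k$. Set $z_j=q_je^{i\theta_j}$ with independent uniform angles $\theta_j$. Taking the Fourier coefficient at $\alpha$ and applying (3),

$$|g(q)|\,\frac{k!}{\alpha!}q^\alpha\le\mathbb E\big[|\phi|^{k-n}(1+\lambda)^n\big]\le\mathbb E\,e^{n\lambda-k\lambda^2/4}\le e^{2n^2/k}\,\mathbb E\,e^{-k(1-|\phi|)/8}. \tag{4}$$

The last step uses $n\lambda-k\lambda^2/8\le2n^2/k$ and $\lambda^2\ge1-|\phi|$.

*Step 3: the remaining expectation.* Let $J(a)=\mathbb E\,e^{-a(1-\cos\psi)/8}$ for a uniform angle $\psi$. For fixed $\theta$,

$$\sum_jq_j\big(1-\cos(\theta_j-\psi)\big)=1-|\phi|+|\phi|\big(1-\cos(\arg\phi-\psi)\big).$$

Multiply by $-k/8$, exponentiate, and average over $\psi$ and $\theta$. Since $|\phi|\le1$, this gives

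$$\prod_jJ(\alpha_j)\ge J(k)\,\mathbb E\,e^{-k(1-|\phi|)/8}.$$

We have $J(0)=1$. The inequality $1-\cos\psi\ge2\psi^2/\pi^2$ on $[-\pi,\pi]$ gives $J(a)\le\sqrt{\pi/a}$. Restricting to $|\psi|\le\pi/\sqrt k$ gives $J(k)\ge e^{-\pi^2/16}/\sqrt k\ge1/(2\sqrt k)$. Finally, Stirling's bounds give

$$\frac{k!}{\alpha!}q^\alpha\ge\sqrt{2\pi k}\prod_{j:\alpha_j>0}\frac1{e\sqrt{\alpha_j}}.$$

When we substitute these bounds in (4), the factors $\sqrt k$ and $\sqrt{\alpha_j}$ cancel. What remains is $|g(q)|\le(e\sqrt\pi)^de^{2n^2/k}\le\Lambda$.

*Step 4: differences.* We may assume $n\ge1$. Differentiating the multinomial expansion shows that the unbiased estimator of $\partial_{ij}P$ from $k-1$ responses, at the count vector $\beta$, is

$$k\Big[g\Big(\frac{\beta+e_i}k\Big)-g\Big(\frac{\beta+e_j}k\Big)\Big].$$

We have $n-1\le(k-1)/2$ and $(n-1)^2/(k-1)\le n^2/k$. So the supremum bound shows that this is at most $\Lambda\operatorname{Lip}(P)$ in absolute value. Any $q,q'\in H_k$ are joined by $k\rho(q,q')$ changes of a single response, which proves the Lipschitz bound. ∎

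### A.3 Upper Bounds for Decoders

**Proof of Proposition 3.3.** For a 1-Lipschitz $f$, take $P_f$ from Lemma A.1 and let $g_f$ be its unbiased estimator. Then

$$\int f\,d(\pi-\pi')\le\frac{80d}n+\int g_f\,d(S_k\pi-S_k\pi'). \tag{5}$$

Lemma A.2 gives $\operatorname{Lip}(g_f)\le\Lambda$, which proves the first inequality.

For the second, write $g_f=P_f+h_f$ on $H_k$. By (2),

$$|h_f(q)|=|g_f(q)-\mathbb E_q\,g_f(Q)|\le\sigma\Lambda/2. \tag{6}$$

In (5), the term $P_f$ contributes at most $\mathrm{TV}(S_k\pi,S_k\pi')$, because it is 1-Lipschitz. The term $h_f$ contributes at most $\sigma\Lambda$ times as much. ∎

**Choosing the degree.** Call $t\in(0,\infty]$ *large* if $k\ge4d$ and $\log t\ge32d$. If $t$ is not large, the definition of $\Psi$ gives

$$\min\{1,\sigma\}\le C\Psi(t). \tag{7}$$

If $t$ is large and finite, put $L=\min\{k/4,(\log t)/32\}\ge d$ and $n=\lfloor\sqrt{kL}\rfloor$. Then $1\le n\le k/2$, and

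$$\frac dn\le\frac{2d}{\sqrt{kL}}\le C\Psi(t),\qquad\Lambda\le e^{4L}\le t^{1/8},\qquad\sigma t^{-1/4}\le\frac{C\sigma}{\sqrt{\log t}}\le C\Psi(t). \tag{8}$$

**Proof of Theorem 3.2(a) and the converse.** Let $\hat\pi_x=D_*(\hat s_x)$. By minimality and the triangle inequality, the expected $*$-distance between $S_k\hat\pi_X$ and $S_k\pi_X$ is at most $2\varepsilon$. Set $t=\sigma/\varepsilon$ for $W$, and $t=1/\varepsilon$ for $\mathrm{TV}$. We always have $\mathrm{HCE}(\hat\pi)\le1$.

- If $t$ is not large, (2) gives $\mathrm{HCE}(\hat\pi)\le2\varepsilon+\min\{1,\sigma\}$. Apply (7).
- If $t$ is large and finite, average Proposition 3.3 over $X$ and use (8). For either distance,
$$\mathrm{HCE}(\hat\pi)\le80d/n+2\varepsilon+2\sigma\Lambda/t\le2\varepsilon+C\Psi(t).$$
- If $t$ is large and infinite, then $\varepsilon=0$. Use Proposition 3.3 with $n=\lfloor k/2\rfloor$.

For the converse, couple $p\sim\pi$ and $p'\sim\pi'$ optimally. Couple each of the $k$ pairs of responses so that it disagrees with probability $\rho(p,p')$. The distance between the histograms is at most the fraction of disagreements, so $W(S_k\pi,S_k\pi')\le W(\pi,\pi')$. ∎

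### A.4 Lower Bounds for Decoders

Let $u$ be the uniform distribution on $\mathcal Y$, and let

$$U=\Big\{v\in\mathbb R^d:\sum_jv_j=0,\ \|v\|_\infty\le\frac1{2d}\Big\}.$$

**Lemma A.3.** *For every $\delta>0$, the set $U$ contains at least $(50\delta)^{-m}$ points at mutual $\rho$-distance at least $\delta$.*

*Proof.* The $\delta$-balls around a maximal such set cover $U$. Project onto the first $m$ coordinates. Each ball projects to a set of volume at most $(4\delta)^m/m!$.

The projection of $U$ has volume at least $d^{-m}/m$. Indeed, a sum of $m$ independent uniform variables on $[-1,1]$ has a symmetric unimodal density on $[-m,m]$, so it lies in $[-1,1]$ with probability at least $1/m$.

Using $m!\ge(m/e)^m$, $d\le2m$ and $m\le2^m$, the ratio of the volumes is at least $(16e\delta)^{-m}$. ∎

**Lemma A.4.** *Let $L$ be an integer with $d\le L\le k$. Put*

$$a=e^{-5}\sqrt{L/k},\qquad\delta=\frac{ad}{600L},\qquad\chi=e^{-4L}\,\mathbf 1\{L<k\}.$$

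*There are probability measures $\mu_0,\mu_1$ on disjoint subsets of one $\delta$-separated subset of $aU$ with the following property. For every $z\in u+U$, their translates $\pi_{z,0},\pi_{z,1}$ by $z$ are mixtures satisfying*

$$W(\pi_{z,0},\pi_{z,1})\ge\delta,\qquad\mathrm{TV}(S_k\pi_{z,0},S_k\pi_{z,1})\le\chi,\qquad W(S_k\pi_{z,0},S_k\pi_{z,1})\le\sigma\chi.$$

*Proof.* By Lemma A.3, $aU$ has a $\delta$-separated subset of size at least

$$(12L/d)^m\ge(6L/m)^m>(2eL/m)^m\ge\binom{L+m}m.$$

The right side is the dimension of the space of polynomials of degree at most $L$ on $U$. So some nonzero signed measure on this subset annihilates all of them. Its total mass is zero, and after rescaling it equals $\mu=\mu_0-\mu_1$ for probability measures with disjoint supports.

Since $z_j\ge1/(2d)$ and $a\le1$, the translates are supported in $\Delta$. Separation gives the first inequality.

Write $\langle v,v'\rangle_z=\sum_jv_jv'_j/z_j$, which is at most $a^2$ in absolute value on $aU$. Relative to $z^{\otimes k}$, the difference of the two tuple laws has density

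$$Z=\int\prod_{i=1}^k\Big(1+\frac{v_{Y_i}}{z_{Y_i}}\Big)d\mu(v).$$

In the expansion below, all terms of degree at most $L$ vanish:

$$\mathbb E_zZ^2=\iint(1+\langle v,v'\rangle_z)^k\,d\mu(v)\,d\mu(v')\le4\sum_{j=L+1}^k\binom kja^{2j}\le4\sum_{j=L+1}^ke^{-9j}\le\chi^2.$$

This proves the total variation bound. For a 1-Lipschitz $f$, Cauchy–Schwarz and (2) give $|\mathbb E_z[(f(Q)-f(z))Z]|\le\sigma\chi$. This proves the last inequality. ∎

When $k\ge d$, we apply the lemma for a given $t\in(0,\infty]$ with

$$L=\min\{k,\lceil d+\log_+t\rceil\}. \tag{9}$$

Then $\delta\ge c\Psi(t)$, and either $\chi=0$ or $t\le e^L$.

When $k<d$, we apply it with tuple length $d$ and $L=d$, and discard the extra responses. This gives two mixtures at distance at least $c$ with the same image under $S_k$.

**Proof of Theorem 3.2(b).** Suppose $S_k\pi_0$ and $S_k\pi_1$ are within $*$-distance $\varepsilon$. Take $\Phi$ constant and $\hat s_x=S_k\pi_0$. Whether $p_X$ has law $\pi_0$ or $\pi_1$, we have $\varepsilon_*(\hat s)\le\varepsilon$. The decoder returns the same mixture in both cases, so in one of them its error is at least $W(\pi_0,\pi_1)/2$.

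It remains to exhibit such pairs.

- If $k<d$, the pair above has distance at least $c$.
- If $k\ge d$, use (9) with $z=u$, taking $t=\sigma/\varepsilon$ for $W$ and $t=1/\varepsilon$ for $\mathrm{TV}$. Then $\chi\le1/t$, so the pair qualifies. Its distance is at least $c\Psi(t)$.
- Let $\pi_0$ be the point mass at the vertex $e_1$, and obtain $\pi_1$ by moving mass $\varepsilon$ to $e_2$. Both are fixed by $S_k$, and both distances between them equal $\varepsilon$.

The best of these pairs gives the bound. ∎

### A.5 The Rank Bound

We use the following theorem of Reis and Rothvoss (2026, Theorem 1). *For any real matrix $A$ with $n$ columns and any $0<\eta\le1$, there is a nonnegative diagonal matrix $B$ with $O(n/\eta^2)$ nonzero entries such that $(1-\eta)\|Av\|_1\le\|BAv\|_1\le(1+\eta)\|Av\|_1$ for all $v$.*

**Proof of Theorem 4.1.** Suppose $S_k\pi=S_k\pi'$. The two mixtures share a mean $\bar p$ and a covariance $\Sigma$, which is the pair covariance of this tuple law. Let $r$ be its rank. If $r=0$, both mixtures are the point mass at $\bar p$. If $r=\infty$, there is nothing to prove.

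Otherwise choose $I\subset\mathcal Y$ of size $r$ with $\Sigma_{II}$ invertible. For each $y$, the variable

$$p_y-\bar p_y-\Sigma_{yI}\Sigma_{II}^{-1}(p-\bar p)_I$$

has mean zero and variance $\Sigma_{yy}-\Sigma_{yI}\Sigma_{II}^{-1}\Sigma_{Iy}=0$ under both mixtures. The columns of $\Sigma$ are summable and $\mathcal Y$ is countable. So both mixtures are supported on one subspace $V\subset\ell_1(\mathcal Y)$ of dimension at most $r+1$.

The unit sphere of $V$ is compact, so some finite set of coordinates carries at least half the norm of every $v\in V$. Apply the cited theorem on those coordinates with $\eta=1/3$, and multiply the weights by $3/4$. This gives $s\le Cr$ responses $y_j$ and weights $w_j>0$ with

$$\tfrac14\|v\|_1\le\sum_{j=1}^sw_j|v_{y_j}|\le\|v\|_1\qquad(v\in V).$$

The affine map

$$T(p)=\Big(w_1p_{y_1},\dots,w_sp_{y_s},\ 1-\sum_jw_jp_{y_j}\Big)$$

sends $V\cap\Delta$ into the simplex on $s+1$ symbols, and $\rho(p,p')\le4\rho(Tp,Tp')$ on $V\cap\Delta$. The image mixtures $T\pi$ and $T\pi'$ have equal moments up to order $k$. Lemma A.1 with $n=k$ therefore gives

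$$W(\pi,\pi')\le4W(T\pi,T\pi')\le320(s+1)/k\le Cr/k.$$

For the converse, apply Section A.4 on $d=r+1$ responses with $t=\infty$. Every mixture on these responses has covariance of rank at most $r$. ∎

### A.6 Minimax Rates

**Proof of Theorem 4.2.** Put $t=N\sigma^m$, and let $s_N$ be the empirical law of the observed histograms.

*Upper bound.* If $t$ is not large, output $s_N$. Its risk is at most $\eta_d(N)+\min\{1,\sigma\}$, and (7) applies.

If $t$ is large, take $n$ as in (8). Define $\|s-s'\|_g=\sup_f|\int g_f\,d(s-s')|$, with the supremum over 1-Lipschitz $f$. Let $\hat\pi$ minimize $\|S_k\hat\pi-s_N\|_g$. By (5) and the triangle inequality,

$$W(\hat\pi,\pi)\le80d/n+2\|s_N-S_k\pi\|_g.$$

Split $g_f=P_f+h_f$. The functions $P_f$ are 1-Lipschitz, so they contribute at most $\eta_d(N)$ to $\mathbb E\|s_N-S_k\pi\|_g$.

By Lemma A.2, all the $h_f$ lie in one subspace of $L^2(S_k\pi)$, of dimension

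$$D\le\binom{n+m}m\le\sigma^{-m}(1+\sigma)^{n+m}\le\sigma^{-m}e^{2L}\le\sigma^{-m}t^{1/16}.$$

Here we used $\sigma n\le\sqrt{dL}\le L$ and $\sigma m\le L$. Let $\psi_1,\dots,\psi_D$ be an orthonormal basis of this subspace. By (6) and Cauchy–Schwarz, the $h_f$ contribute at most

$$\frac{\sigma\Lambda}2\,\mathbb E\Big[\sum_i\Big(\int\psi_i\,d(s_N-S_k\pi)\Big)^2\Big]^{1/2}\le\sigma\Lambda\sqrt{D/N}\le\sigma t^{1/8+1/32-1/2}\le\sigma t^{-1/4}.$$

The upper bound now follows from (8).

*The lower bound $\Psi(t)$.* If $k<d$, use the indistinguishable pair from Section A.4. Otherwise take $L$ from (9), and $a,\delta,\chi$ from Lemma A.4. By Lemma A.3, there are $a$-separated points $z_1,\dots,z_M\in u+U$ with

$$M\ge(50a)^{-m}\ge(k/L)^{m/2}=\sigma^{-m}(d/L)^{m/2}\ge\sigma^{-m}e^{-L/2}.$$

For $\tau\in\{0,1\}^M$, let $\pi_\tau=M^{-1}\sum_i\pi_{z_i,\tau_i}$. Every atom is within $a/4$ of its center, so all distinct atoms in this family are at least $\delta$ apart. Hence

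$$W(\pi_\tau,\pi_{\tau'})\ge\delta\,\mathrm{TV}(\pi_\tau,\pi_{\tau'})=\frac\delta M\,|\{i:\tau_i\ne\tau'_i\}|.$$

Changing one bit of $\tau$ changes the law of the whole sample, in total variation, by at most $N\chi/M\le te^{L/2}\chi\le1/2$.

We finish with Assouad's argument. Draw $\tau$ uniformly, and round any estimate to a nearest $\pi_{\hat\tau}$, which at most doubles its error. Each bit of $\hat\tau$ is wrong with probability at least $1/4$. The risk is therefore at least $\delta/8\ge c\Psi(t)$.

*The lower bound $\eta_d(N)$.* Fix a mixture $\mu$. Draw $p_1,\dots,p_{2N}$ independently from $\mu$, and let $\pi$ be their empirical measure. Sampling $N$ tuples from $\pi$ leaves at least $N$ indices unused. Redraw the points at the first $N$ unused indices to obtain $\pi'$.

The pairs $(\text{data},\pi)$ and $(\text{data},\pi')$ have the same law. Also, $\pi-\pi'=\frac12(\mu_N-\mu_N')$ for two independent empirical measures of $\mu$. By the triangle inequality, duality and Jensen's inequality,

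$$2\,\mathbb E\,W(\hat\pi,\pi)\ge\mathbb E\,W(\pi,\pi')=\tfrac12\mathbb E\,W(\mu_N,\mu_N')\ge\tfrac12\mathbb E\,W(\mu_N,\mu).$$

Thus $\mathcal R\ge\eta_d(N)/4$.

*The order of $\eta_d$.* For $d=3$, the simplex is planar. On a square, the expected 1-Wasserstein error of an empirical measure is $O(\sqrt{\log(N+1)/N})$ for every law, and the uniform law attains this order (Ajtai et al., 1984; Bobkov and Ledoux, 2021). The simplex contains a square and is contained in one, so the same holds for $\eta_3$.

For $d\ge4$, we use the multiscale bound of Boissard and Le Gouic (2014). On a space of diameter at most one with covering numbers $\mathcal N(v)$, it gives

$$\mathbb E\,W(\mu_N,\mu)\le C\Big(h+N^{-1/2}\int_h^1\sqrt{\mathcal N(v)}\,dv\Big)\qquad(0<h<1).$$

Here $\mathcal N(v)\le(3/v)^m$. Take $h=3N^{-1/m}$; if $h\ge1$, the desired upper bound is trivial. Since $m\ge3$, the integral term is at most $2h$.

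For the reverse inequality, Lemma A.3 supplies $2N$ points of $u+U$ separated by $(2N)^{-1/m}/50$. If $\mu$ is uniform on them, $\mu_N$ misses at least half. Hence $\eta_d(N)\ge cN^{-1/m}$. ∎

**Proof of Corollary 4.3.** For small $\delta$, Theorem 4.2 shows that risk at most $\delta$ forces each of

$$\frac dk,\qquad\eta_d(N),\qquad\frac d{\sqrt{k(d+\log_+(N\sigma^m))}}$$

to be at most $C\delta$. The first gives $k\ge cd/\delta$, and in particular $\sigma\le1$. The second gives $\log N\ge cd\log(1/\delta)$. The third gives $d+\log N\ge cd^2/(k\delta^2)$. Together these prove necessity.

For sufficiency, we make each quantity at most $c_0\delta$ for a small universal $c_0$. Suppose $k\ge Cd/\delta$ and $\log N\ge C\big(d\log(1/\delta)+d^2/(k\delta^2)\big)$, with $C$ large. The first two quantities are then small enough. So is the third if $\sigma\le c_0\delta$. Otherwise,

$$\log(N\sigma^m)\ge\log N-d\log\frac1{c_0\delta}\ge\frac{d^2}{c_0^2k\delta^2},$$

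which again bounds the third quantity by $c_0\delta$. ∎
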